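# Block-Coordinate Frank-Wolfe Optimization Needs Fresh Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the $n$-fold saving of randomized block-coordinate Frank-Wolfe over the batch algorithm cannot be derandomized. On a product of $n$ convex sets with product curvature $C$, uniform sampling reaches accuracy $\varepsilon$ with $O(nC/\varepsilon)$ block linear minimizations. Every deterministic method needs $\Omega(n^2C/\varepsilon)$, even if it knows the objective and selects blocks adaptively. We also show that a single random shuffle does not help: when the block order is redrawn every $m$ passes, the optimal number of oracle calls is $\Theta(\min\{m,n\}\,nC/\varepsilon)$. More generally, an order drawn in advance needs entropy $\Omega(nC/\varepsilon)$ to beat the batch algorithm by more than a constant factor. The matching upper bound for reshuffling uses one extra line-search per step.

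## 1 Introduction

The block-coordinate Frank-Wolfe algorithm (BCFW) of Lacoste-Julien, Jaggi, Schmidt and Pletscher (2013) minimizes a convex function over a product of $n$ sets. Each step solves a linear problem over one randomly chosen factor. Their main theorem bounds the number of steps by $O(nC/\varepsilon)$, where $C$ bounds the initial error and an affine invariant quantity, the product curvature. A batch step costs $n$ oracle calls and has the same guarantee per step, so sampling saves a factor of $n$.

In practice the blocks are often visited cyclically or in shuffled passes. Lacoste-Julien et al. pointed out that no rate was known for the cyclic order. Rates have since been proved (Beck et al., 2015; Braun et al., 2024), but they count passes, involve a global smoothness constant, and do not distinguish between orders. It has remained unclear whether a better analysis, or a better algorithm, could recover the guarantee of uniform sampling.

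We answer this question for the class of problems covered by the BCFW theorem. Our lower bounds apply to all methods that reach the factors through their linear oracles, with any amount of computation between calls.

- *Deterministic* methods lose the entire factor $n$, whatever their block selection rule.
- *Reusing* a random permutation for $m$ passes loses a factor $\min\{m,n\}$. In the worst case, shuffling once is $n$ times slower than shuffling before every pass.
- *Reshuffling* before every pass loses nothing, if BCFW is given one additional line-search.

All three statements are tight up to absolute constants. Table 1 in Section 6 collects the bounds.

## 2 Block Oracles and Block Orders

We consider the problem

$$\min_{x\in\mathcal M} f(x),\qquad \mathcal M=\mathcal M^{(1)}\times\dots\times\mathcal M^{(n)},\tag{1}$$

with compact convex factors and a convex, continuously differentiable objective. We write $x_{(i)}$ for block $i$ of $x$, and $x_{[i]}$ for the vector that agrees with $x$ on block $i$ and vanishes elsewhere. The error of $x$ is $h(x):=f(x)-\min_{\mathcal M}f$, and $h_0$ is the error of a given feasible starting point $x^{(0)}$.

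**Curvature.** The block curvature $C_f^{(i)}$ is the least constant such that

$$f\big(x+\gamma(s_{[i]}-x_{[i]})\big)\le f(x)+\gamma\langle s_{[i]}-x_{[i]},\nabla f(x)\rangle+\tfrac{\gamma^2}{2}C_f^{(i)}\tag{2}$$

for all $x,s\in\mathcal M$ and $\gamma\in[0,1]$. The product curvature is $C_f^\otimes:=\sum_iC_f^{(i)}$. Theorem 2 of Lacoste-Julien et al. (2013) states that after $k$ steps with independent uniform blocks, BCFW satisfies

$$\mathbb E\,h(x^{(k)})\le\frac{2n}{k+2n}\big(C_f^\otimes+h_0\big).\tag{3}$$

**The Oracle Model.** Let $\mathcal P(n,C)$ be the class of instances of (1), in any finite dimension, with $C_f^\otimes\le C$ and $h_0\le C$. A method is given $n$, $C$, $\varepsilon$, $x^{(0)}$ and a complete description of $f$. It learns about the domain through *calls*. A call $(i,c)$ returns an exact minimizer of $\langle c,\cdot\rangle$ over $\mathcal M^{(i)}$. The vector $c$ is arbitrary, and ties are broken by a fixed rule that belongs to the instance.

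A method *solves the class with $N$ calls* if, on every instance, it makes at most $N$ calls and with probability at least $1/2$ returns a point $\hat x\in\mathcal M$ with $h(\hat x)\le\varepsilon$. The output need not be a combination of oracle answers. Throughout the paper,

$$n\ge2,\qquad 0<\varepsilon\le C/4000,\qquad T:=nC/\varepsilon .$$

By (3) and Markov's inequality, BCFW solves the class with at most $8T$ calls. We have not optimized the constants in what follows.

**Schedules.** A *schedule* is a random sequence of blocks $i_1,i_2,\dots$ whose law depends only on $n$, $C$ and $\varepsilon$. A method *follows* the schedule if its $t$-th call goes to block $i_t$. It may see the whole schedule in advance and use unlimited further randomness to choose its query vectors.

The *period-$m$ schedule* consists of passes through $[n]=\{1,\dots,n\}$. It draws a uniform permutation, uses it for $m$ passes, and then draws an independent one. Thus $m=1$ is random reshuffling and $m=\infty$ is shuffling once.

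## 3 Deterministic Methods

Our first theorem determines the value of randomization. The lower bounds are proved in Appendix C and the upper bounds in Appendix D.

**Theorem 1.** *A deterministic method that solves $\mathcal P(n,C)$ needs more than*
$$\frac{nT}{4000}=\frac{n^2C}{4000\,\varepsilon}$$
*calls, and a batch Frank-Wolfe method solves it with at most $4nT$ calls. A randomized method needs more than $T/1000$ calls.*

So BCFW is optimal among all methods, and the batch algorithm is optimal among deterministic ones. The hard instances have $h_0\le3\varepsilon$, so the loss is unrelated to a poor starting point. Since the Frank-Wolfe duality gap is at least the error, the lower bounds also apply to finding a point with gap at most $\varepsilon$.

**The Hard Domain.** We use a fractional covering problem on the leaves of a tree of depth $\Theta(T)$. One root-to-leaf path is hidden, and the leaves are grouped by the depth at which they leave it. Each group can be covered by about half of the blocks. A small cube added to each factor conceals a group unless the query puts noticeable weight on it. The path must therefore be discovered one level at a time.

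A random block can cover the next group with probability about $1/2$. Against a deterministic method, we assign that group to the blocks that the method is *not* about to call. Each level then costs $n/2$ calls.

**The Hard Objective.** The objective is a smooth approximation of the largest uncovered amount. The method knows it, so it must not depend on the hidden path. Hiding the path requires a large branching factor $b$, and the usual soft maximum loses $\ln b$ at every level. Appendix B constructs a smooth maximum that loses only $\pi/2$ per level, for every $b$. Its curvature along all combinations of the groups is bounded independently of the depth.

If a logarithmic loss is acceptable, a standard objective is already hard (proof in Appendix C).

**Proposition 2.** *Deterministic methods need more than $nT/(2400\ln T)$ calls even on those instances of $\mathcal P(n,C)$ whose factors are polytopes and whose objective is, up to an additive constant,*
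$$f(x)=\alpha\ln\sum_\ell\exp\Big(-\beta\sum_{i=1}^n x_{(i),\ell}\Big),\qquad\alpha,\beta>0 .$$

## 4 Reusing Randomness

A random permutation defeats any single assignment of groups to blocks. One might therefore expect that shuffling once restores the rate (3). In fact, up to the batch limit, every repeated pass is wasted in the worst case.

**Theorem 3.** *Let $m\in\{1,2,\dots,\infty\}$. A method that follows the period-$m$ schedule and solves $\mathcal P(n,C)$ needs more than $\min\{m,n\}\,T/6000$ calls. Some such method solves the class with at most $\min\{33m,4n\}\,T$ calls.*

The hard instance is fixed before the schedule is drawn. It contains one tree for each assignment that we might need, and a soft maximum requires all the trees to be covered. Combining trees in this way costs only the entropy of the assignment. For the period-$m$ schedule this entropy is $O(n)$ per permutation, however often the permutation is reused.

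The argument extends to every schedule. We measure Shannon entropy in nats.

**Theorem 4.** *If a method follows a schedule and solves $\mathcal P(n,C)$ with $N\le nT/8000$ calls, then $(i_1,\dots,i_N)$ has entropy greater than $T/2000$.*

Uniform sampling uses entropy at most $8T\ln n$, so Theorem 4 is tight up to a factor $O(\log n)$. A schedule that attains the BCFW rate must supply $\Omega(1)$ random bits per call on average. In particular, no seed whose length depends only on $n$ works for all accuracies.

## 5 Anchored Block-Coordinate Frank-Wolfe

Within a shuffled pass, the next block is uniform only among the unvisited blocks, and those may carry little of the current duality gap. Algorithm 1 deals with this by searching back towards the point at which the pass began.

> **Algorithm 1: Anchored BCFW with reshuffling**
>
> **for** $k=0,1,\dots$ **do**
> - Let $y:=x^{(k)}$, and draw a uniform permutation of $[n]$.
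> - **for** each block $i$, in the order of the permutation, **do**
>   - Find $s_{(i)}\in\arg\min_{s'\in\mathcal M^{(i)}}\langle s',\nabla_{(i)}f(y)\rangle$.
>   - Let $\tilde y$ minimize $f$ on the segment from $y$ to $y+s_{[i]}-y_{[i]}$.
>   - Let $y$ minimize $f$ on the segment from $x^{(k)}$ to $\tilde y$.
> - Let $x^{(k+1)}:=y$.

The second line-search needs no oracle call and leaves the unvisited blocks unchanged. It guarantees $\langle\nabla f(y),y-x^{(k)}\rangle\le0$. As a result, either the pass has already made good progress or the unvisited blocks still have a large gap.

**Convergence Results.** One pass is as effective as $\Omega(n)$ steps in (3) (proof in Appendix D).

**Theorem 5.** *For every instance of (1) and every $k\ge0$, Algorithm 1 satisfies*
$$\mathbb E\,h(x^{(k)})\le\frac{2e}{k+2e}\big(2C_f^\otimes+h_0\big).$$

**Application to the Structural SVM.** Consider the structural SVM dual with regularization $\lambda$, feature radius $R$ and maximal loss $L_{\max}$. Lacoste-Julien et al. (2013) show that $C_f^\otimes\le4R^2/(\lambda n)$ and $h_0\le L_{\max}$. The objective is quadratic, so both line-searches have closed forms. Algorithm 1 reaches expected dual error $\varepsilon$ after
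$$O\Big(\frac{R^2}{\lambda\varepsilon}+n\log\Big(2+\frac{\lambda nL_{\max}}{R^2}\Big)\Big)$$
calls to the maximization oracle (see Appendix D). This matches their dual error bound for sampling with replacement.

## 6 Related Work

*Table 1: Optimal number of oracle calls on $\mathcal P(n,C)$, with $T=nC/\varepsilon$.*

| Choice of blocks | Calls | Source |
|---|---|---|
| arbitrary randomized rule | $\Theta(T)$ | (3) and Theorem 1 |
| new permutation every pass | $\Theta(T)$ | Theorems 3 and 5 |
| new permutation every $m$ passes | $\Theta(\min\{m,n\}T)$ | Theorem 3 |
| one random permutation | $\Theta(nT)$ | Theorem 3 |
| schedule with entropy at most $T/2000$ | $\Omega(nT)$ | Theorem 4 |
| cyclic, or the best deterministic rule | $\Theta(nT)$ | Theorem 1 |

Beck et al. (2015) proved an $O(1/k)$ rate per pass for block conditional gradient methods. They noted that their analysis cannot separate cyclic from randomly permuted orders. Braun et al. (2024) allow more general deterministic activation rules. Osokin et al. (2016) study gap-based sampling and caching, and Bomze et al. (2023) study greedy selection. These works give upper bounds. Theorem 1 limits what such rules can achieve under the product curvature assumption alone, when the calls used to select a block are counted.

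The closest lower bounds are those of Woodworth and Srebro (2016) for Euclidean finite sums with gradient and proximal oracles. At high accuracy they separate deterministic from randomized methods by a factor $\sqrt n$. In the SVM scaling $T\asymp R^2/(\lambda\varepsilon)$, their deterministic bound reads $\Omega(n\sqrt T)$. We borrow two of their ideas: placing each new piece of the instance in the components not queried during a round, and using a threshold to mask small correlations. The covering tree and its smoothing give the bound $\Omega(nT)$ in our affine invariant setting.

Lower bounds for a single linear oracle appear in Jaggi (2013), Lan (2013), Grimmer and Liu (2026) and Pokutta (2026), and for fractional packing and covering in Klein and Young (2015). They do not involve a choice of blocks. Guzmán and Nemirovski (2015) use smoothed maxima to show that Frank-Wolfe is optimal on cubes up to a logarithm. They hide the objective and reveal the domain, whereas we do the reverse. Our local smoothing is an optimized certainty equivalent (Ben-Tal and Teboulle, 2007), and nesting it along a tree corresponds to the dilated regularizers of Hoda et al. (2010).

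For coordinate descent, Sun and Ye (2021) show that the cyclic algorithm can be $n^2$ times slower than the randomized one. That result concerns a specific update rule. Li and Sun (2026) show that random permutations match independent sampling on smooth strongly convex functions. Like theirs, our upper bound compares the rest of a pass with a joint move of the unvisited blocks. Their comparison uses a Euclidean Moreau envelope. Searching towards a fixed anchor to control an inner product goes back to Nemirovski; see Narkiss and Zibulevsky (2005).

## 7 Discussion

Under its stated assumptions, the BCFW rate cannot be improved, and it cannot be attained with a deterministic or rarely refreshed block order. Independent sampling can, however, be replaced by a new permutation in every pass.

Our hard objectives are not quadratic, and their dimension is exponential in $T$. The lower bounds therefore concern the general BCFW theorem and do not exclude faster deterministic methods for the standard structural SVM. Theorem 5 bounds the objective error only, not the duality gap. Two further questions remain open: whether the entropy needed for the optimal rate is of order $T$ or $T\log n$, and whether Theorem 4 extends to methods that use few random bits but select blocks adaptively.

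## References

- Beck, A., Pauwels, E., and Sabach, S. The cyclic block conditional gradient method for convex optimization problems. *SIAM J. Optim.*, 2015.
- Ben-Tal, A. and Teboulle, M. An old-new concept of convex risk measures: the optimized certainty equivalent. *Math. Finance*, 2007.
- Bomze, I., Rinaldi, F., and Zeffiro, D. Projection free methods on product domains. arXiv:2302.04839, 2023.
- Braun, G., Halbey, J., Pokutta, S., and Woodstock, Z. Flexible block-iterative analysis for the Frank-Wolfe algorithm. arXiv:2409.06931, 2024.
- Grimmer, B. and Liu, N. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
- Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- Hoda, S., Gilpin, A., Peña, J., and Sandholm, T. Smoothing techniques for computing Nash equilibria of sequential games. *Math. Oper. Res.*, 2010.
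- Jaggi, M. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- Klein, P. and Young, N. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.
- Lacoste-Julien, S., Jaggi, M., Schmidt, M., and Pletscher, P. Block-coordinate Frank-Wolfe optimization for structural SVMs. *ICML*, 2013. arXiv:1207.4747.
- Lan, G. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
- Li, X. and Sun, R. Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654, 2026.
- Narkiss, G. and Zibulevsky, M. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.
- Osokin, A., Alayrac, J.-B., Lukasewitz, I., Dokania, P., and Lacoste-Julien, S. Minding the gaps for block Frank-Wolfe optimization of structured SVMs. *ICML*, 2016.
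- Pokutta, S. Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590, 2026.
- Sun, R. and Ye, Y. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

---

# Supplementary Material

**Outline.** Appendix A builds the domains and shows that they hide a leaf. Appendix B builds the objective and bounds its curvature. Appendix C derives all the lower bounds, and Appendix D proves the upper bounds. We write $n':=\lfloor n/2\rfloor$, so that $n'\ge n/3$ and $n-n'\ge n/2$.

## A The Hidden Domains

Fix integers $K\ge1$ and $b\ge2$ and a number $\theta>0$. Put $D:=K+1$ and $\rho:=(K+2)\theta$. Let $\Lambda:=[b]^D$ be the set of leaves of the complete $b$-ary tree of depth $D$.

**Groups.** Given a leaf $j=(j_1,\dots,j_D)$, let $U_r$ be the set of leaves with prefix $(j_1,\dots,j_r)$. Thus $U_0=\Lambda$ and $U_D=\{j\}$. Put $U_{D+1}:=\emptyset$. The *groups* of $j$ are
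$$A_r:=U_{r-1}\setminus U_r,\qquad r=1,\dots,K+2 .$$
They partition $\Lambda$. For $r\le D$, the group $A_r$ depends only on $j_1,\dots,j_r$, and $A_q\subseteq U_r$ for all $q>r$.

**Factors.** A *pattern* is a sequence $S=(S_1,\dots,S_K)$ of subsets of $[n]$, each of size $n'$. We always extend it by the disjoint sets $S_{K+1}:=\{1,\dots,n'\}$ and $S_{K+2}:=\{n'+1,\dots,2n'\}$. With $B:=[-\theta,\theta]^\Lambda$, define the Minkowski sums
$$X_i(j,S):=\sum_{r=1}^{K+2}X_{i,r},\qquad X_{i,r}:=\begin{cases}\operatorname{conv}\big(B\cup\{\mathbf 1_{A_r}\}\big)&\text{if }i\in S_r,\\ B&\text{otherwise.}\end{cases}$$
These are polytopes containing $0$. Every point of $X_i(j,S)$ has the form
$$\sum_{r:\,i\in S_r}t_r\mathbf 1_{A_r}+\zeta,\qquad t_r\in[0,1],\quad\|\zeta\|_\infty\le\rho .\tag{4}$$

**Oracles.** The vector $\xi(c):=-\theta\operatorname{sign}(c)$ minimizes $\langle c,\cdot\rangle$ on $B$, with value $-\theta\|c\|_1$. Hence
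$$s_{i,r}(c):=\begin{cases}\mathbf 1_{A_r}&\text{if }i\in S_r\text{ and }\langle c,\mathbf 1_{A_r}\rangle<-\theta\|c\|_1,\\ \xi(c)&\text{otherwise}\end{cases}$$
is a minimizer on $X_{i,r}$. We equip $X_i(j,S)$ with the exact oracle $c\mapsto\sum_rs_{i,r}(c)$.

We say that $(x_1,\dots,x_n)\in(\mathbb R^\Lambda)^n$ *misses* $j$ if $x_i(j)\le\rho$ for every $i$.

**Lemma A.1.** *Let $b\ge8(N/\theta+n)$. Fix a deterministic procedure that makes $N$ calls and returns $\hat x\in(\mathbb R^\Lambda)^n$. Cut its calls, at fixed positions, into $K$ consecutive and possibly empty windows. Fix a rule that computes $S_r$ from the queries in windows $1,\dots,r$. Suppose that no call in window $r$, except possibly the last, ever goes to a block of $S_r$.*

*Then each leaf $j$ can be assigned a pattern $S(j)$, produced by the rule, so that the following holds for at least $7/8$ of the leaves. When run on $\prod_iX_i(j,S(j))$, the procedure returns a point that is infeasible or misses $j$.*

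A constant rule is allowed, and then $S(j)$ does not depend on $j$. We take the procedure to be defined for all sequences of answers, extending it arbitrarily if necessary.

*Proof.* Draw $j$ uniformly. Run the procedure against a *truncated* oracle, which answers a call $(i,c)$ in window $r$ with
$$\sum_{q\le r}s_{i,q}(c)+(K+2-r)\,\xi(c).$$
Before the last call of the window we have $i\notin S_r$, so $s_{i,r}(c)=\xi(c)$. These calls can be answered without knowing $S_r$ or $j_r$. Once the last query of the window is issued, the rule determines $S_r$. The run is therefore well defined, and it defines $S(j)$.

By induction on $r$, the queries in window $r$ and the set $S_r$ are functions of $j_1,\dots,j_{r-1}$, and the answers in that window are functions of $j_1,\dots,j_r$. In particular, the output $\hat x$ of the truncated run is a function of $j_1,\dots,j_K$.

Call a query $c$ in window $r$ *heavy* if $\sum_{\ell\in U_r}|c_\ell|>\theta\|c\|_1$. Given $j_1,\dots,j_{r-1}$, the vector $c$ is fixed and $U_r$ is uniform among $b$ disjoint sets. At most $1/\theta$ of these make $c$ heavy. So with probability at least $1-N/(b\theta)$, no query is heavy.

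If a query in window $r$ is not heavy, then $s_{i,q}(c)=\xi(c)$ for all $q>r$, because $A_q\subseteq U_r$. The truncated answer is then the true answer for $X_i(j,S(j))$. Thus, when no query is heavy, the true run coincides with the truncated run.

It remains to rule out guessing. Say that block $i$ *marks* a leaf $\ell\in U_K$ if $\ell$ is the only leaf of $U_K$ at which $\hat x_i$ exceeds $\rho$. At most $n$ of the $b$ leaves of $U_K$ are marked, and the marks do not depend on $j_D$. So $j$ is marked with probability at most $n/b$.

Suppose that $\hat x$ is feasible and $\hat x_i(j)>\rho$ for some $i$. By (4), $i\in S_{K+2}$, and hence $i\notin S_{K+1}$. By (4) again, $\hat x_i\le\rho$ on $A_{K+1}=U_K\setminus\{j\}$. So $i$ marks $j$.

The conclusion therefore fails with probability at most $N/(b\theta)+n/b\le1/8$. ∎

## B The Objective and Its Curvature

### B.1 A Smooth Maximum on the Tree

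**Lemma B.1.** *There is a convex $C^2$ function $\varphi:\mathbb R^\Lambda\to\mathbb R$, depending only on $b$ and $D$, such that for all $z,d\in\mathbb R^\Lambda$:*

1. *$\max z-\pi D/2\le\varphi(z)\le\max z$, and $\nabla\varphi(z)$ is a probability vector;*
2. *$d^\top\nabla^2\varphi(z)\,d\le bD\|d\|_\infty^2$;*
3. *$d^\top\nabla^2\varphi(z)\,d\le4\|d\|_\infty^2$ if, for some leaf $j$, the vector $d$ is constant on each group of $j$.*

*Proof.* **One node.** Let $\chi(u):=u-\arctan u$ for $u\ge0$, and $\chi(u):=0$ for $u<0$. For $u\ge0$,
$$\chi'(u)=\frac{u^2}{1+u^2},\qquad\chi''(u)=\frac{2u}{(1+u^2)^2}.$$
So $\chi$ is convex and $C^2$, and on all of $\mathbb R$ it satisfies $\chi(u)\ge\max\{0,u-\pi/2\}$ and $\chi''\le1-\chi'$. For $y\in\mathbb R^b$, define
$$\Phi(y):=\min_{a\in\mathbb R}\Big\{a+\sum_{l=1}^b\chi(y_l-a)\Big\}.$$

The sum $\sum_l\chi'(y_l-a)$ tends to $b\ge2$ as $a\to-\infty$ and vanishes for $a\ge\max y$. Its derivative in $a$ is negative for $a<\max y$. It therefore equals $1$ at a unique point $a(y)$, which is the minimizer. By the implicit function theorem, $a(y)$ is $C^1$.

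The function $\Phi$ is convex, being a partial minimum of a jointly convex function. Its gradient is the probability vector with entries $p_l=\chi'(y_l-a(y))$, so $\Phi$ is $C^2$ and nondecreasing in each coordinate. Choosing $a=\max y$ gives $\Phi(y)\le\max y$. Keeping only the term with the largest $y_l$ gives $\Phi(y)\ge\max y-\pi/2$.

Put $\eta_l:=\chi''(y_l-a(y))\le1-p_l$. Differentiating $\sum_lp_l=1$ along a direction $\delta$ shows that the derivative of $a$ is $\bar\delta:=\sum_l\eta_l\delta_l/\sum_l\eta_l$. Since a weighted mean minimizes the weighted squared deviation,
$$\delta^\top\nabla^2\Phi(y)\,\delta=\sum_l\eta_l(\delta_l-\bar\delta)^2\le\sum_l(1-p_l)(\delta_l-t)^2\quad\text{for every }t\in\mathbb R.\tag{5}$$

**The tree.** At a leaf $\ell$, set $\varphi_\ell(z):=z_\ell$. At an internal node $v$, let $\varphi_v$ be $\Phi$ applied to the values of its children. Let $\varphi$ be the function at the root. Convexity, smoothness and part 1 follow by induction on the depth.

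Fix $z$ and $d$. Each child $u$ of a node $v$ receives a probability $p_u$ from the gradient of $\Phi$ at $v$. Define weights by $w_{\mathrm{root}}:=1$ and $w_u:=w_vp_u$. They sum to $1$ at each depth. The derivative $\delta_u$ of $\varphi_u$ along $d$ is a convex combination of the entries of $d$ below $u$. Unrolling the chain rule and applying (5) at every node gives, for any numbers $t_v$,
$$d^\top\nabla^2\varphi(z)\,d\le\sum_{v\text{ internal}}w_v\sum_{u\text{ child of }v}(1-p_u)(\delta_u-t_v)^2 .\tag{6}$$
Taking all $t_v=0$ proves part 2.

For part 3, let $v_0,\dots,v_D$ be the path from the root to $j$. The leaves below any node off this path lie in one group. Such a node contributes nothing to (6) when $t_v$ is the value of $d$ on that group. At $v=v_{r-1}$, let $t_v$ be the value of $d$ on $A_r$. Only the child $v_r$ then contributes, and its contribution is at most
$$4\|d\|_\infty^2\,w_{v_{r-1}}(1-p_{v_r})=4\|d\|_\infty^2\,(w_{v_{r-1}}-w_{v_r}).$$
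The sum over $r$ telescopes to at most $4\|d\|_\infty^2$. ∎

### B.2 The Instances

Fix a number of calls $N$, an integer $K\ge1$ and a number $H\ge0$ such that
$$K+H\le T/1000.\tag{7}$$
Set $L:=8(K+H)$ and $b:=\lceil8(N/\theta+n)\rceil$. Choose $\theta>0$ small enough that
$$3\rho L\le\tfrac12,\qquad2\rho\sqrt{bD}\le\tfrac1{10}.\tag{8}$$
This is possible because $\rho=O(\theta)$ and $b=O(1/\theta)$ as $\theta\to0$.

Let $\mu$ be a positive probability vector on a finite set $\Sigma$. For each $\sigma\in\Sigma$ we take a copy of the tree, with its own leaf $j^\sigma$ and pattern $S^\sigma$. Block $i$ of a point $x$ is $(x_i^\sigma)_{\sigma\in\Sigma}$. Define
$$\mathcal M^{(i)}:=\prod_{\sigma\in\Sigma}X_i(j^\sigma,S^\sigma),\qquad y^\sigma(x):=\frac1{n'}\sum_{i=1}^nx_i^\sigma,$$
$$f(x):=\frac{2\varepsilon}{L}\ln\sum_{\sigma\in\Sigma}\mu_\sigma\exp\varphi\big(L(\mathbf 1-y^\sigma(x))\big),\qquad x^{(0)}:=0 .\tag{9}$$
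The oracle for $\mathcal M^{(i)}$ applies the oracle of Appendix A in each copy. The objective is convex and $C^2$. It does not depend on the choice of the $j^\sigma$ and $S^\sigma$.

**Lemma B.2.** *For every choice of leaves and patterns, $C_f^\otimes\le C$ and $h_0\le3\varepsilon$, so the instance belongs to $\mathcal P(n,C)$. Moreover, $h(x)>\varepsilon$ for every $x\in\mathcal M$ such that $x^\sigma$ misses $j^\sigma$ for some $\sigma$ with $\ln(1/\mu_\sigma)\le4H$.*

*Proof.* **Curvature.** Let $d=(d^\sigma)_\sigma$ be the difference of two points of $\mathcal M^{(i)}$. By (4), each $d^\sigma$ is a sum of two vectors. The first is constant on the groups of $j^\sigma$ and has sup-norm at most $1$. The second has sup-norm at most $2\rho$. The square root of a positive semidefinite quadratic form is a seminorm, so Lemma B.1 and (8) give
$$(d^\sigma)^\top\nabla^2\varphi(z)\,d^\sigma\le\big(2+2\rho\sqrt{bD}\big)^2\le4.41\quad\text{for all }z.$$

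Let $F(z):=\ln\sum_\sigma\mu_\sigma e^{\varphi(z^\sigma)}$, and let $\omega$ be the probability vector proportional to $\mu_\sigma e^{\varphi(z^\sigma)}$. Since (8) implies $\rho\le1/48$,
$$d^\top\nabla^2F(z)\,d=\mathbb E_\omega\big[(d^\sigma)^\top\nabla^2\varphi(z^\sigma)\,d^\sigma\big]+\operatorname{Var}_\omega\langle\nabla\varphi(z^\sigma),d^\sigma\rangle\le4.41+(1+2\rho)^2\le6 .$$
By Taylor's theorem, $C_f^{(i)}\le6\,(2\varepsilon/L)(L/n')^2\le108\,\varepsilon L/n^2$. Summing over $i$ and using (7),
$$C_f^\otimes\le864\,\varepsilon(K+H)/n\le C.$$

**Initial error.** The point with $x_i^\sigma=\sum_{r:\,i\in S_r^\sigma}\mathbf 1_{A_r^\sigma}$ is feasible and has $y^\sigma=\mathbf 1$ for all $\sigma$. Hence $\min_{\mathcal M}f\le0$. Also $f(0)\le2\varepsilon$. From $D\le2K$ and (8),
$$3\rho L+\pi D/2\le\tfrac12+\pi K<4K.\tag{10}$$
By (4), every feasible point has $y^\sigma\le1+3\rho$ in each coordinate. Lemma B.1 and (10) then give $f\ge-(2\varepsilon/L)\,4K\ge-\varepsilon$ on $\mathcal M$. Thus $h_0\le3\varepsilon$.

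**Missing a leaf.** If $x^\sigma$ misses $j^\sigma$, then the entry of $y^\sigma(x)$ at $j^\sigma$ is at most $3\rho$. Keeping only the term $\sigma$ in (9) and using (10),
$$f(x)\ge\frac{2\varepsilon}{L}\Big(L-3\rho L-\frac{\pi D}2-4H\Big)>\frac{2\varepsilon}{L}(L-4K-4H)=\varepsilon .$$
Since $\min_{\mathcal M}f\le0$, we get $h(x)>\varepsilon$. ∎

## C Proofs of the Lower Bounds

A method that stops early can be padded with unused calls, so we assume that it makes exactly $N$ calls.

### C.1 Adaptive Block Selection

*Proof of the lower bounds in Theorem 1.* Use the instances of Appendix B.2 with a single copy of the tree, $H=0$ and $K=\lfloor T/1000\rfloor\ge T/2000$.

Consider a deterministic method with $N=K(n-n')\ge nT/4000$ calls. Cut the calls into windows of length $n-n'$. Let $S_r$ consist of the $n'$ smallest indices that are not called in window $r$. By Lemma A.1 there are a leaf and a pattern for which the output is infeasible or misses the leaf. By Lemma B.2 the method fails on this instance.

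Now consider a randomized method with $N=K$ calls. Use windows of length one and the constant pattern $S_r=\{1,\dots,n'\}$. Every call is the last of its window, so Lemma A.1 applies to each outcome of the method's randomness. For a uniform leaf, the success probability is at most $1/8$. The same bound therefore holds for some fixed leaf. So at least $K+1>T/1000$ calls are needed. ∎

*Proof of Proposition 2.* Let $K:=\lfloor T/(600\ln T)\rfloor$, which is at least $1$ because $T\ge8000$. Take
$$N:=K(n-n'),\qquad\theta:=\frac1{12(K+2)},\qquad b:=8(N/\theta+n).$$
Then $N\ge nT/(2400\ln T)$, $\rho=1/12$ and $b\le296\,nK^2\le T^3$. Use one copy of the tree, $x^{(0)}=0$, and
$$f(x):=\frac{2\varepsilon}{L}\ln\Big(b^{-D}\sum_{\ell\in\Lambda}e^{L(1-y_\ell(x))}\Big),\qquad y(x):=\frac1{n'}\sum_ix_i,\qquad L:=4D\ln b .$$

The second derivative of log-sum-exp along $d$ is a variance, so it is at most $\|d\|_\infty^2$. By (4), differences of points in a factor have sup-norm at most $7/6$. Therefore
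$$C_f^\otimes\le n\,\frac{2\varepsilon}L\Big(\frac{7L}{6n'}\Big)^2\le\frac{25\,\varepsilon L}n\le\frac{600\,\varepsilon K\ln T}n\le C.$$

As before, $y=\mathbf 1$ is attainable, and $y\le5/4$ on $\mathcal M$. Hence $-\varepsilon/2\le\min_{\mathcal M}f\le0$. Since $f(0)=2\varepsilon$, the instance lies in $\mathcal P(n,C)$. A point that misses $j$ has $y_j\le1/4$, so its value exceeds $(2\varepsilon/L)(3L/4-D\ln b)=\varepsilon$. Lemma A.1, with the same windows and rule as in the deterministic case of Theorem 1, completes the proof. ∎

### C.2 Schedules

A pattern $(S_1,\dots,S_K)$ *delays* a sequence $(i_1,\dots,i_N)$ if the sequence can be cut into $K$ consecutive, possibly empty windows such that no entry of window $r$ lies in $S_r$. Theorems 3 and 4 both follow from the next lemma.

**Lemma C.1.** *Suppose that the first $N$ entries of a schedule are always delayed by a pattern $\sigma$ of length $K$ that is a function of these entries. If $\sigma$ has entropy at most $H$, where $H>0$ and $K+H\le T/1000$, then no method following the schedule solves $\mathcal P(n,C)$ with $N$ calls.*

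*Proof.* Let $\mu$ be the law of $\sigma$ and let $\Sigma$ be its support. Use the instances of Appendix B.2, giving the copy indexed by $\sigma$ the pattern $S^\sigma:=\sigma$. Draw the leaves $j^\sigma$ uniformly, independently of one another, of the schedule, and of the method's randomness.

Condition on the schedule, which fixes $\sigma$ and its windows. Condition also on the method's randomness and on the leaves of all the other copies. The method, together with the oracles of those copies, is now a deterministic procedure that interacts with copy $\sigma$. Apply Lemma A.1 with the constant rule $\sigma$. With probability at least $7/8$, the output is infeasible or misses $j^\sigma$.

The mean of $\ln(1/\mu_\sigma)$ is at most $H$. By Markov's inequality it exceeds $4H$ with probability at most $1/4$. By Lemma B.2, the method therefore succeeds with probability at most $1/4+1/8<1/2$. This probability is an average over the leaves, so the bound holds for some fixed choice of them. That choice is one instance of $\mathcal P(n,C)$, independent of the realized schedule. ∎

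*Proof of the lower bound in Theorem 3.* Let $Q:=\lfloor T/(3000n)\rfloor\ge T/(6000n)$ and $m':=\min\{m,n\}$. Consider the first $Qm'$ passes. They contain $N=Qm'n\ge m'T/6000$ calls and use at most $Q$ permutations.

Cut each pass after its first $n'$ calls, which gives $K=2Qm'$ windows. To the first window of a pass, assign the $n'$ smallest indices that occur in the second. To the second, assign the set of indices that occur in the first. This pattern delays the sequence.

The pattern is determined by one subset of $[n]$ per permutation, so its entropy is at most $Qn\ln2\le H:=Qn$. Since $K+H\le3Qn\le T/1000$, Lemma C.1 applies. ∎

*Proof of Theorem 4.* Suppose that $(i_1,\dots,i_N)$ has entropy at most $H:=T/2000$. Let $K:=\lfloor T/2000\rfloor\ge T/4000$. Then $K(n-n')\ge nT/8000\ge N$, so the calls fit into $K$ fixed windows of length at most $n-n'$. Let $S_r$ consist of the $n'$ smallest indices absent from window $r$. This pattern delays the sequence. It is a function of the sequence, so its entropy is at most $H$. By Lemma C.1 the method cannot solve the class. ∎

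## D Proofs of the Upper Bounds

### D.1 A Recurrence and the Batch Method

We use the following induction from Lacoste-Julien et al. (2013). Let $a\ge1$, $C'\ge0$ and $\gamma_k:=2a/(k+2a)$. For nonnegative numbers $h_k$,
$$h_{k+1}\le\Big(1-\frac{\gamma_k}a\Big)h_k+\frac{\gamma_k^2C'}{2a}\ \text{ for all }k\quad\Longrightarrow\quad h_k\le\frac{2a(C'+h_0)}{k+2a}\ \text{ for all }k.\tag{11}$$
The case $k=0$ is clear. With $s=k+2a$, the inductive step is the inequality $(1-2/s)/s+1/s^2\le1/(s+1)$.

For the batch method, call every block at the gradient $\nabla f(x)$, in any order, to obtain $s\in\mathcal M$. Then move to $x+(\gamma/n)(s-x)$. This point is the average of the $n$ points $x+\gamma(s_{[i]}-x_{[i]})$. Convexity, (2) and $\langle x-s,\nabla f(x)\rangle\ge h(x)$ bound its error by
$$(1-\gamma/n)\,h(x)+\gamma^2C_f^\otimes/(2n).$$
By (11) with $a=n$, the error after $\lfloor4T\rfloor$ passes is at most $\varepsilon$. This gives the bound $4nT$ in Theorems 1 and 3.

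### D.2 Analysis of Algorithm 1

For $V\subseteq[n]$, write $u_V:=\sum_{i\in V}u_{[i]}$. We first compare a move on a random set of blocks with its mean.

**Lemma D.1.** *Let $x,z\in\mathcal M$, $u:=z-x$ and $\gamma,p\in[0,1]$. If $V$ contains each block independently with probability $p$, then*
$$\mathbb E f(x+\gamma u_V)\le f(x+\gamma pu)+\tfrac12\,p\gamma^2C_f^\otimes .$$

*Proof.* Let $v\in\mathcal M$ agree with $x$ on block $i$, and put $g(t):=f(v+tu_{[i]})$. By (2) and then convexity,
$$p\,g(\gamma)+(1-p)\,g(0)\le g(0)+p\gamma g'(0)+\tfrac12p\gamma^2C_f^{(i)}\le g(p\gamma)+\tfrac12p\gamma^2C_f^{(i)} .$$
Apply this for $i=1,\dots,n$ in turn, conditioning on the other blocks. Each application replaces the random value of one block by its mean, and all intermediate points are feasible. ∎

The next lemma bounds the progress of one pass.

**Lemma D.2.** *If a pass of Algorithm 1 starts at $x$ and ends at $x^+$, then for every $\gamma\in[0,1]$,*
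$$\mathbb E f(x^+)\le f(x)-\frac1e\big(\gamma h(x)-\gamma^2C_f^\otimes\big).$$

*Proof.* Let $x^*$ be a minimizer and $u:=x^*-x$. Let $y^t$ be the point after $t$ steps of the pass, and let $V_t$ be the set of unvisited blocks. The point $y^t$ agrees with $x$ on $V_t$. Neither line-search increases $f$, so the numbers $\Delta_t:=f(x)-\mathbb Ef(y^t)$ are nondecreasing, with $\Delta_0=0$.

Optimality in the second line-search gives $\langle\nabla f(y^t),y^t-x\rangle\le0$, and this is trivial for $t=0$. With convexity, it implies
$$\gamma\langle\nabla f(y^t),u_{V_t}\rangle\le\langle\nabla f(y^t),\,x+\gamma u_{V_t}-y^t\rangle\le f(x+\gamma u_{V_t})-f(y^t).\tag{12}$$

Suppose that the next block is $i\in V_t$. The oracle's answer is at least as good as $x^*_{(i)}$ for the linearized objective. Hence (2) and the two line-searches give
$$f(y^{t+1})\le f(y^t)+\gamma\langle\nabla f(y^t),u_{[i]}\rangle+\tfrac12\gamma^2C_f^{(i)} .$$
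Given the past, $i$ is uniform on $V_t$. Average over $i$, use (12), and take expectations to obtain
$$(n-t)(\Delta_{t+1}-\Delta_t)+\Delta_t\ \ge\ f(x)-\mathbb Ef(x+\gamma u_{V_t})-\frac{n-t}{2n}\gamma^2C_f^\otimes .\tag{13}$$
For $t=n$ we read the first term as zero. Then (13) says $\Delta_n\ge0$, which is also true.

For $\tau\in[0,1)$, let $\beta_t(\tau):=\binom nt\tau^t(1-\tau)^{n-t}$ and $P(\tau):=\sum_{t=0}^n\beta_t(\tau)\Delta_t$. Differentiation gives
$$(1-\tau)P'(\tau)=\sum_{t=0}^{n-1}\beta_t(\tau)\,(n-t)(\Delta_{t+1}-\Delta_t).$$
If $t$ is drawn with probabilities $\beta_t(\tau)$, independently of the permutation, then $V_t$ contains each block independently with probability $p=1-\tau$. Average (13) with these weights. Lemma D.1 and the inequality $f(x+\gamma pu)\le f(x)-\gamma p\,h(x)$ yield
$$(1-\tau)P'(\tau)+P(\tau)\ge(1-\tau)G,\qquad G:=\gamma h(x)-\gamma^2C_f^\otimes .$$

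Equivalently, the derivative of $P(\tau)/(1-\tau)$ is at least $G/(1-\tau)$. Integrating from $0$ to $1-1/e$, with $P(0)=0$, gives $P(1-1/e)\ge G/e$. Finally, $P(\tau)$ is a convex combination of the $\Delta_t$, so $\Delta_n\ge P(1-1/e)$. ∎

*Proof of Theorem 5.* Let $h_k:=\mathbb E\,h(x^{(k)})$. By Lemma D.2, for every $\gamma\in[0,1]$,
$$h_{k+1}\le(1-\gamma/e)\,h_k+\gamma^2C_f^\otimes/e .\tag{14}$$
Apply (11) with $a=e$ and $C'=2C_f^\otimes$. ∎

*Proof of the upper bound in Theorem 3.* On $\mathcal P(n,C)$, Theorem 5 gives expected error at most $6e\varepsilon/33<\varepsilon/2$ after $\lfloor33C/\varepsilon\rfloor$ passes. By Markov's inequality this solves the class. For finite $m$, run Algorithm 1 on the first pass of each permutation and ignore the other passes. This takes at most $33mT$ calls. The batch method of Appendix D.1 takes at most $4nT$ calls for every $m$. ∎

**Dependence on the Initial Error.** Let $\bar C>0$ be any upper bound on $C_f^\otimes$. Taking $\gamma=1$ in (14) gives $h_k\le\bar C+(1-1/e)^kh_0$. After $O(\log(2+h_0/\bar C))$ passes, the expected error is therefore at most $2\bar C$. Applying (11) from that pass onwards, a further $O(\bar C/\varepsilon)$ passes bring it to $\varepsilon$. With $\bar C=4R^2/(\lambda n)$ and $h_0\le L_{\max}$, this is the structural SVM bound of Section 5.
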